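# Short Proofs for Decision Space Decomposition in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Soriano, Mitkovski, and Wiecek (2025) recover the minimal elements of a partially ordered set from the minimal elements of the blocks of a family of partitions, provided any two points share a block. We give a three-sentence proof of this theorem that needs neither their completeness hypothesis nor the order axioms. We also reprove the Painlevé-Kuratowski convergence of their line decomposition, in which the parallel lines are refined first and the directions second, by two short arguments in the decision space. The original convergence result assumes a polytope with non-empty interior and continuous, strictly convex objectives. The new proof covers every compact convex set with non-empty interior and continuous, strictly quasiconvex objectives.

**Keywords** vector optimization · decomposition · efficient set · Painlevé-Kuratowski convergence · strict quasiconvexity

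## 1 Introduction

When a decision is judged by several conflicting criteria, the object to be computed is a whole set of efficient alternatives [3]. This is expensive for a large multiobjective optimization problem (MOP), so it is natural to assemble the efficient set from the solutions of smaller problems. Decomposition methods for MOPs are discussed in [11].

For the decision space, Cuenca Mira and Miguel García [2] cover a partially ordered set by subsets and, under a completeness condition, obtain its minimal elements by minimizing twice: within each subset, and then over the union of the results. Soriano, Mitkovski, and Wiecek [9] replace the second minimization by an intersection over many partitions. This is their main theorem [9, Theorem 3.1]. They apply it to partitions into parallel lines and state that the discretized method converges for strictly convex MOPs on polytopes with non-empty interior [9, Proposition 5.5]. The method is also the subject of the dissertation [8]. Only the abstract of [8] was consulted, and all comparisons below refer to the preprint [9].

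The goal of this paper is to prove both results more simply and at full strength. For the decomposition theorem the gain is modest, because the original argument is already elementary. Examining one point at a time turns its two proofs by contradiction into one equivalence and removes a hypothesis.

The larger gain concerns convergence. The proof in [9] constructs convergent sequences of line segments, maps them to the objective space, applies a stability theorem of Miglierina and Molho [5], returns by preimages, and finishes with a closedness result for polytopes. Two observations replace all of these steps. First, it is enough to follow one point on each segment. Second, a dominated point has a neighborhood that is discarded by every direction in some open set. We know of no shorter proof.

Several ingredients are classical. The two inclusions of the decomposition theorem correspond to Sen's contraction and expansion conditions $\alpha$ and $\gamma$ in choice theory [7]. Passing to a dominating efficient point and then to a cluster point is a standard device in stability theory, for which see Tanino and Sawaragi [10]. Stability of convex problems in the decision space is treated by Lucchetti and Miglierina [4], and efficiency along prescribed directions by Chelmuş, Durea, and Florea [1]. No theorem from these works is used in the proofs.

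Section 2 fixes the notation. The decomposition theorem is proved in Section 3 and specialized to lines in Section 4. Section 5 proves convergence, Section 6 explains the role of polytopes, and Section 7 concludes.

## 2 Notation and Preliminaries

### 2.1 Partially Ordered Sets

Let $\prec$ be a binary relation on a set $L$. Call $v$ a *predecessor* of $u$ if $v\prec u$, and for $Q\subseteq L$ put

$$\mathcal M(Q):=\{u\in Q:\ u \text{ has no predecessor in } Q\}.$$

For a partially ordered set $(L,\preceq)$, let $v\prec u$ mean that $v\preceq u$ and $v\ne u$. Then $\mathcal M(Q)$ is the usual set of minimal elements of $Q$.

### 2.2 Multiobjective Optimization

Consider the minimization of $f=(f_1,\dots,f_p):X\to\mathbb R^p$ over $X\subseteq\mathbb R^n$. For $y,y'\in\mathbb R^p$, write $y\leqq y'$ if $y_i\le y_i'$ for all $i$, and $y<y'$ if $y_i<y_i'$ for all $i$. A point $v$ *dominates* $u$ if $f(v)\leqq f(u)$ and $f(v)\neq f(u)$. The *efficient set* $\mathcal E(C)$ of $C\subseteq X$ consists of the points of $C$ that no point of $C$ dominates.

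The following assumption is used only in Sections 5 and 6.

**Assumption A** The set $X$ is compact and convex with non-empty interior. Each $f_i$ is continuous on $X$ and *strictly quasiconvex*, that is,

$$f_i(\lambda u+(1-\lambda)w)<\max\{f_i(u),f_i(w)\}\qquad\text{for all } u\ne w \text{ in } X,\ 0<\lambda<1 .$$

Every strictly convex function is strictly quasiconvex. Under Assumption A we have $X=\operatorname{cl}(\operatorname{int}X)$, and for $u,w\in X$,

$$w\neq u\ \text{ and }\ f(w)\leqq f(u)\quad\Longrightarrow\quad f\big(\tfrac12(u+w)\big)<f(u). \tag{1}$$

We also need the well-known domination property of compact sets, and include its usual proof.

**Lemma 2.1** *Let $C\subseteq X$ be compact and $f$ be continuous. For each $v\in C$ there is $w\in\mathcal E(C)$ with $f(w)\leqq f(v)$.*

*Proof* Let $w$ minimize $f_1+\dots+f_p$ over the non-empty compact set $\{z\in C: f(z)\leqq f(v)\}$. A point of $C$ dominating $w$ would belong to this set and give a smaller sum. □

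### 2.3 Set Convergence

Let $B(u,\epsilon)$ denote the open Euclidean ball. For sets $A_N\subseteq\mathbb R^n$, a point $u$ belongs to $\operatorname{Liminf}A_N$ if every ball $B(u,\epsilon)$ meets $A_N$ for all large $N$. It belongs to $\operatorname{Limsup}A_N$ if every such ball meets $A_N$ for infinitely many $N$. When both sets equal $A$, we write $A_N\xrightarrow{K}A$ or $\lim A_N=A$. This is *Painlevé-Kuratowski convergence* [6, Chapter 4].

Three facts follow directly from the definitions. Both limit sets are closed. The first is contained in the second. Finally, $u\in\operatorname{Liminf}A_N$ if and only if there are points $u_N\in A_N$, defined for all large $N$, with $u_N\to u$.

## 3 Decomposition for Minimal Sets and Efficient Sets

We begin with the main theorem. The index sets may have any cardinality.

**Theorem 3.1** *Let $\prec$ be a binary relation on $L$, and let $L_\alpha^\beta\subseteq L$ for $\beta\in\mathcal B\neq\emptyset$ and $\alpha\in\mathcal A^\beta$. Assume that*

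1. *the blocks $L_\alpha^\beta$, $\alpha\in\mathcal A^\beta$, partition $L$ for every $\beta\in\mathcal B$;*
2. *any two points of $L$ lie in a common block.*

*Then*

$$\mathcal M(L)=\bigcap_{\beta\in\mathcal B}\ \bigcup_{\alpha\in\mathcal A^\beta}\mathcal M(L_\alpha^\beta).$$

*Proof* Fix $u\in L$, and let $L^\beta(u)$ be the block of partition $\beta$ that contains $u$. By condition 2 the sets $L^\beta(u)$ cover $L$, so $u$ has a predecessor in $L$ exactly when it has one in some $L^\beta(u)$. Since no other block of partition $\beta$ contains $u$,

$$u\in\mathcal M(L)\iff u\in\mathcal M(L^\beta(u))\ \text{ for all }\beta\iff u\in\bigcup_{\alpha\in\mathcal A^\beta}\mathcal M(L_\alpha^\beta)\ \text{ for all }\beta. \qquad\square$$

*Remark 3.1* This contains [9, Theorem 3.1], which also assumes a partial order, countable index sets, and completeness of the blocks (every point of a block lies above a minimal element of that block). Completeness of the blocks is used there to infer completeness of $L$. That inference fails for $L=\mathbb Z$ with the partitions consisting of one pair and otherwise singletons. It is also unnecessary, because the predecessor of $u$ need not be minimal.

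Since the relation is arbitrary, the theorem applies to the feasible set of an MOP itself, with no passage through $f(X)$.

**Theorem 3.2** *Let $X\subseteq\mathbb R^n$ and $f:X\to\mathbb R^p$ be arbitrary. If subsets $X_\alpha^\beta$ satisfy conditions 1 and 2 with $L=X$, then*

$$\mathcal E(X)=\bigcap_{\beta\in\mathcal B}\ \bigcup_{\alpha\in\mathcal A^\beta}\mathcal E(X_\alpha^\beta).$$

*Proof* In Theorem 3.1, let $v\prec u$ mean that $v$ dominates $u$. □

This is [9, Theorem 3.2] without compactness or the domination property.

## 4 Line Decomposition for Multiobjective Optimization

Let $d$ belong to the unit sphere $\mathbb S^{n-1}$, and let $\pi_d$ be the orthogonal projection onto $d^\perp$. Following [9], put

$$P(d):=\pi_d(X),\qquad X(d,x):=\{v\in X:\pi_d(v)=x\}\quad\text{for }x\in P(d).$$

Thus $X(d,x)$ is the feasible part of the line $x+\mathbb Rd$. We abbreviate

$$E_d:=\bigcup_{x\in P(d)}\mathcal E(X(d,x)).$$

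A feasible point $u$ lies on exactly one of these lines, so

$$u\in E_d\iff\text{no feasible point } u+td,\ t\in\mathbb R,\text{ dominates } u. \tag{2}$$

**Theorem 4.1** *For arbitrary $X\subseteq\mathbb R^n$ and $f:X\to\mathbb R^p$,*

$$\mathcal E(X)=\bigcap_{d\in\mathbb S^{n-1}}E_d .$$

*Proof* For each $d$ the sets $X(d,x)$ partition $X$. Distinct points $u,v\in X$ share a block for $d=(u-v)/\|u-v\|$. Apply Theorem 3.2. □

This is [9, Theorem 4.1] without compactness or continuity.

## 5 Convergence of Line Decomposition

A computation uses only some of the lines and some of the directions. We first refine the lines in one fixed direction.

**Proposition 5.1** *Let Assumption A hold, let $d\in\mathbb S^{n-1}$, and let $P_N\subseteq P(d)$ satisfy $P_N\xrightarrow{K}P(d)$. Then*

$$A_N:=\bigcup_{x\in P_N}\mathcal E(X(d,x))\ \xrightarrow{K}\ \operatorname{cl}E_d .$$

*Proof* Write $\pi=\pi_d$ and $X_N:=\{v\in X:\pi(v)\in P_N\}$. Given $v\in\operatorname{int}X$, choose $x_N\in P_N$ with $x_N\to\pi(v)$. The points $v+x_N-\pi(v)$ project to $x_N$ and tend to $v$, so they lie in $X_N$ for large $N$. Hence the closed set $\operatorname{Liminf}X_N$ contains $\operatorname{int}X$, and therefore contains $X$.

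Now let $u\in E_d$, and choose $v_N\in X_N$ with $v_N\to u$. Lemma 2.1, applied to $X(d,\pi(v_N))$, gives $w_N\in A_N$ with

$$\pi(w_N)=\pi(v_N),\qquad f(w_N)\leqq f(v_N).$$

Every cluster point $w$ of $(w_N)$ is feasible and satisfies $\pi(w)=\pi(u)$ and $f(w)\leqq f(u)$. If $w\neq u$, then by (1) the midpoint of $u$ and $w$ dominates $u$, contrary to (2). Since $X$ is compact, it follows that $w_N\to u$.

Thus the closed set $\operatorname{Liminf}A_N$ contains $E_d$, and so contains $\operatorname{cl}E_d$. Conversely, $A_N\subseteq E_d$ gives $\operatorname{Limsup}A_N\subseteq\operatorname{cl}E_d$. □

Next we refine the directions. The argument excludes a whole ball at once, so the closure in Proposition 5.1 causes no difficulty.

**Proposition 5.2** *Let Assumption A hold, and let non-empty sets $S_M\subseteq\mathbb S^{n-1}$ satisfy $S_M\xrightarrow{K}\mathbb S^{n-1}$. Then*

$$C_M:=\bigcap_{d\in S_M}\operatorname{cl}E_d\ \xrightarrow{K}\ \mathcal E(X).$$

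*Proof* We have $\mathcal E(X)\subseteq C_M\subseteq X$ with $X$ closed. It therefore suffices to show that no $u\in X\setminus\mathcal E(X)$ belongs to $\operatorname{Limsup}C_M$.

Some feasible point dominates such a $u$. By (1), the set $\{z\in X: f(z)<f(u)\}$ is then non-empty. It is open relative to $X=\operatorname{cl}(\operatorname{int}X)$, so it contains a point $z\in\operatorname{int}X$. Write $z=u+te$ with $t>0$ and $e\in\mathbb S^{n-1}$. Since $z$ is interior and $f$ is continuous, there is $\epsilon>0$ such that

$$v+td\in X\quad\text{and}\quad f(v+td)<f(v)$$

for all $v\in X\cap B(u,\epsilon)$ and all $d\in\mathbb S^{n-1}\cap B(e,\epsilon)$.

For each such $d$, the open ball $B(u,\epsilon)$ misses $E_d$ by (2), and hence misses $\operatorname{cl}E_d$. For all large $M$ the set $S_M$ contains such a $d$, and then $B(u,\epsilon)\cap C_M=\emptyset$. □

The convergence theorem is the composition of these two limits.

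**Theorem 5.1** *Let Assumption A hold. Let non-empty sets $S_M\subseteq\mathbb S^{n-1}$ satisfy $S_M\xrightarrow{K}\mathbb S^{n-1}$, and for each $d$ let $P_N^{(d)}\subseteq P(d)$ satisfy $P_N^{(d)}\xrightarrow{K}P(d)$. Then all the following Painlevé-Kuratowski limits exist, and*

$$\lim_{M\to\infty}\ \bigcap_{d\in S_M}\ \lim_{N\to\infty}\ \bigcup_{x\in P_N^{(d)}}\mathcal E(X(d,x))=\mathcal E(X).$$

*Proof* The inner limit is $\operatorname{cl}E_d$ by Proposition 5.1. The outer limit is then $\mathcal E(X)$ by Proposition 5.2. □

When $X$ is a polytope, the objectives are strictly convex, and the discretizations are nested, Theorem 5.1 is [9, Proposition 5.5]. Likewise, Proposition 5.1 contains [9, Proposition 5.3].

*Remark 5.1* The new argument also avoids two gaps in the original one.

1. The proof in [9] uses the claim that preimages under continuous maps preserve set convergence [9, Proposition 2.5]. This is false in general. For $f(t)=\max\{t,0\}$, the sets $f^{-1}(\{1/N\})$ converge to $\{0\}$, whereas $f^{-1}(\{0\})=(-\infty,0]$.
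2. The limit of nested intersections in [9, Proposition 2.3] yields an intersection over $\bigcup_M S_M$ only, but the proof of [9, Proposition 5.5] takes it over the whole sphere. Proposition 5.2 shows that a dense set of directions is indeed enough.

## 6 Special Case: Polytopes

In [9], the polytope hypothesis serves to show that $E_d$ is closed [9, Proposition 5.4]. Theorem 5.1 does not need this fact, but it too has a short proof. The proof uses the familiar observation that a polytope coincides with a translated cone near each of its points.

**Proposition 6.1** *If Assumption A holds and $X$ is a polytope, then $E_d$ is closed for every $d\in\mathbb S^{n-1}$.*

*Proof* Let $u_k\in E_d$ tend to $u$, and suppose that a feasible point $w=u+td$ dominates $u$. Describe $X$ by finitely many inequalities $a^Tx\le b$. The point $2u_k-u$ satisfies those active at $u$, because $a^T(2u_k-u)=2a^Tu_k-b\le b$. It satisfies the others for large $k$, because it tends to $u$. By convexity,

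$$m_k:=\tfrac12(2u_k-u)+\tfrac12w=u_k+\tfrac t2d\in X$$

for large $k$. Since $m_k\to\frac12(u+w)$, continuity and (1) give $f(m_k)<f(u_k)$ for large $k$. This contradicts $u_k\in E_d$, so $u\in E_d$ by (2). □

It is noted in [9] that closedness can fail for other feasible sets. The following instance is nevertheless covered by Theorem 5.1.

*Example 6.1* Let $d=(0,0,1)$, $f_1(v)=f_2(v)=\|v-d\|^2$, and

$$X=\{v\in\mathbb R^3:\ 0\le v_3\le1,\ \ v_1^2+v_2^2\le2(1-v_3)v_1\}.$$

This set is the convex hull of the point $d$ and a disc in the plane $v_3=0$, so Assumption A holds. Take $u=(a,b,0)$ with $a^2+b^2=2a$ and $a>0$. Feasibility of $(a,b,h)$ requires $h\geq0$ and $2a\le2(1-h)a$, so $h=0$. Hence $u$ is the only feasible point on its vertical line, and $u\in E_d$. Such points accumulate at the origin, which is dominated by the feasible point $d$ on its own vertical line. Therefore $E_d$ is not closed.

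## 7 Conclusions

The decomposition theorem of [9] reduces to one fact: if any two points share a block, then the blocks through a given point cover the whole set. It therefore holds for every binary relation, without completeness.

For continuous, strictly quasiconvex objectives on a compact convex set with non-empty interior, convergence of the line decomposition follows from one cluster point argument and one continuity argument. Neither a stability theorem in the objective space nor polyhedrality is required.

As in [9], the limit is an iterated one, with the lines refined before the directions. Simultaneous refinement and rates of convergence are not addressed here.
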